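# On the Effective Horizon of Monte Carlo UCB for Random Length Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo UCB (MC-UCB) runs the UCB1 bandit rule at every state of an MDP and feeds it episodic returns. On a tree of depth $H$, learning can take a tower of exponentials of height $\Omega(H)$, because deep states are almost never reached. We ask what takes the place of $H$ when episodes have random length and no state is hard to reach. We let episodes start uniformly at random and have mean length arbitrarily close to one. The answer is then the number of state-action pairs. With two states and $K$ actions, the expected regret after $n$ episodes can exceed $n/(\log^{(K-2)}n)^{c}$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. This holds for every exploration constant. With $S$ states, the number of logarithms can be $\Omega(SK)$. We also prove an upper bound for all MDPs with sufficiently short episodes, which matches this number within a factor of four. The lower bound comes from showing that MC-UCB can be led to carry out policy iteration with a first-in first-out pivot rule, at the price of one exponentiation per pass through the queue.

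## 1 Introduction

UCB1 has logarithmic expected regret in every multi-armed bandit with rewards in $[0,1]$ (Auer et al., 2002). MC-UCB extends it to episodic MDPs by treating each state as a bandit whose payoffs are the episodic returns. The extension can be very slow. Coquelin and Munos (2007) and Orseau and Munos (2024) give a tree on which the learning time is a tower of exponentials, with height proportional to the horizon.

Dong, Wang and Ross (2022) study MC-UCB when there is no horizon and the episode length is random. They consider almost sure convergence in Optimal Policy Feed-Forward (OPFF) MDPs, where optimal policies never revisit a state. Their experiments include a variant with uniformly random initial states, which improves on a fixed initial state. Uniform initialization also removes the cause of the known lower bounds, since every state is then visited in a constant fraction of the episodes.

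In this paper we ask whether the tower survives and, if so, what determines its height. We take a setting that is as close to a bandit as possible: uniform initialization, returns in $[0,1]$, and episodes that nearly always end after one step.

Our main contribution is that the tower survives, and that its worst-case height is $\Theta(SK)$ for $S\ge2$ states and $K$ actions. For all $B$ and $K$ with $g=B(K-1)\ge2$, we construct an MDP with $4B-2$ states whose expected regret is at least $n/(\log^{(g-1)}n)^c$. For comparison, the worst case in the same setting with horizon $H\ge2$ is $n/(\log^{(H-1)}n)^{\Theta(1)}$. Thus two $K$-armed bandits that hand over to each other with arbitrarily small probability can be as hard for MC-UCB as a problem of horizon $K-1$.

Our second contribution is the matching upper bound. For sufficiently short episodes, the regret is almost surely $O(\log n)$, and its expectation is $O(n/(\log^{(h-1)}n)^c)$ for some $h\le S(K-1)$. Neither the OPFF property nor a unique optimal policy is needed. On two states, the OPFF property reduces $h$ to at most $2$, whatever the number of actions.

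## 2 Preliminaries

The MDP has $S$ non-terminal states and $K$ actions per state. We call a state-action pair $e=(s,a)$ an *arm*. Playing any arm ends the episode with probability at least $1-\gamma$. The only reward is paid at termination. It lies in $[0,1]$, and its law depends on the last arm played. The MDP is **short** if
$$\gamma\le \frac{1}{100\,S\sqrt K}.$$

Policies are stationary and deterministic, and we identify a policy with its set of arms. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings. The *gap* of $e=(s,a)$ is $\Delta(e)=V^*(s)-Q^*(e)$. We assume that some gap is positive, and write $\Delta_{\min}$ for the smallest positive gap.

If two policies satisfy $\pi(s)=\sigma(s)$, then
$$V^\pi(s)\ \ge\ V^\sigma(s)-2\gamma\max_{s'}\big[V^\sigma(s')-Q^\sigma(s',\pi(s'))\big]^+ . \tag{1}$$
The maximum is over the states $s'\neq s$ reachable after playing $(s,\sigma(s))$, and is zero if there are none. Indeed, $V^\sigma(s)-V^\pi(s)$ is the expected sum of the bracketed differences along an episode of $\pi$ (Kakade and Langford, 2002). The terms at $s$ vanish, and the expected number of other terms is at most $\gamma/(1-\gamma)\le2\gamma$.

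### 2.1 MC-UCB with Uniform Initialization

Episodes are numbered $t=0,1,\dots$. Let $N_t(e)$ be the number of episodes before $t$ in which $e$ was played, and let $Q_t(e)$ be their average return. Put $N_t(s)=\sum_aN_t(s,a)$. For a constant $C>0$, the *bonus* and *index* of $e=(s,a)$ are
$$\beta_t(e)=\sqrt{\frac{C\log N_t(s)}{N_t(e)}},\qquad I_t(e)=Q_t(e)+\beta_t(e).$$
An unplayed arm has infinite index.

> **Algorithm 1.** For $t=0,1,2,\dots$:
> 1. Form $\pi_t$ by choosing an arm of largest index at each state, breaking ties arbitrarily.
> 2. Draw the initial state uniformly and follow $\pi_t$ until termination.
> 3. Record the return once for each arm that was played.

This is the first-visit, uniformly initialized MC-UCB of Dong, Wang and Ross. We leave out the time limit and loop-breaking rule that they add to force termination, since here every policy terminates. An arm in $\pi_t$ is *selected* at time $t$. It is *played* only if its state is visited.

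The regret is
$$R_n=\sum_{t<n}\frac1S\sum_s\big(V^*(s)-V^{\pi_t}(s)\big).$$
Up to constant factors, it counts the suboptimal policies among $\pi_0,\dots,\pi_{n-1}$.

Constants may depend on the MDP and on $C$, and $c>0$ may change between statements. We write $\lambda_t=C\log t$, and $\exp^{(j)}$, $\log^{(j)}$ for $j$-fold iterates. For fixed $a>0$ and $j\ge1$, the $j$-fold iterate of $x\mapsto e^{ax}$ lies between $\exp^{(j)}(ax/2)$ and $\exp^{(j)}(2ax)$ for large $x$.

## 3 Related Work

The closest lower bounds are those of Coquelin and Munos (2007), corrected by Orseau and Munos (2024), for UCT (Kocsis and Szepesvári, 2006). They use a fixed initial state and one level of depth per exponential. Our bound applies to two states, each visited in at least half of the episodes on average. Li et al. (2021) showed that uniform initialization does not prevent exponential slowness of another local method, softmax policy gradient.

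Unlucky early samples are known to give UCB1 a regret with polynomial tails (Audibert et al., 2009). Salomon and Audibert (2011) relate this to not knowing the number of rounds, and Shah et al. (2022) point out that it obstructs the original analysis of UCT. Our lower bound starts from the same kind of bad luck. What is new is that the MDP then amplifies the delay repeatedly, with no further luck required. Almost sure regret bounds for bandits are due to Cowan and Katehakis (2015).

OPFF MDPs were introduced by Wang et al. (2022) for Monte Carlo Exploring Starts. Oliviers and Vinnicombe (2026) give recent counterexamples and a convergent variant of that algorithm. These papers, like Dong, Wang and Ross (2022), concern whether the estimates converge. We do not use their theorems.

Our pivot sequences follow Johnson's least-recently-basic rule for the simplex method (Cunningham, 1979), for which Thomas (2017) proves lower bounds on abstract cubes. Our upper bound removes arms in decreasing order of gap, an idea familiar from Ye's (2011) analysis of policy iteration.

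## 4 Regret Upper Bound for Short MDPs

We begin with two lemmas that serve both bounds. Fix $\eta>0$, an integer $k$ and a stopping time $\tau$. For an arm $e$ at state $s$, define $\bar Q_t(e)$ like $Q_t(e)$, but with the return of each episode $u\ge\tau$ replaced by $V^{\pi_u}(s)$. Let $E(\tau,k)$ be the event that, for every arm $e$ and every $t\ge\tau$:

- **(E1)** $|Q_t(e)-\bar Q_t(e)|\le\eta$ if $N_t(e)\ge k$;
- **(E2)** $e$ is selected at most $\max\{k,2SN_t(e)\}$ times in $[\tau,t)$.

**Lemma 1.** *Given the first $\tau$ episodes, $E(\tau,k)$ has probability $1-O(e^{-ck})$.*

*Proof.* By the Markov property at the first visit to $s$, the differences between the return and $V^{\pi_u}(s)$ at successive plays of $e$ are bounded martingale differences. By Azuma's inequality, the sum of the first $j$ exceeds $\eta\max\{j,k\}$ in absolute value with probability at most $2e^{-\eta^2\max\{j,k\}/2}$. Summing over $j$ handles (E1).

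Each selection leads to a play with conditional probability at least $1/S$. By Chernoff's bound, the probability that $j$ selections occur and the first $j$ include fewer than $j/(2S)$ plays is at most $e^{-j/(8S)}$. Summing over $j>k$ handles (E2). ∎

A rarely played arm could be played mostly when other states are exploring, which would bias its average. The next lemma shows that in a short MDP the bonus covers this bias. Call a suboptimal arm $e$ **tame** at time $t$ if
$$e\notin\pi_t\quad\text{or}\quad N_t(e)\le16\lambda_t/\Delta(e)^2 .$$
In particular, $e$ is tame if $\beta_t(e)\ge\Delta(e)/4$.

**Lemma 2.** *Suppose that the MDP is short, $k$ is large, $\tau=O(k)$, $E(\tau,k)$ holds and $\lambda_t\ge k$. Let $D$ be a set of arms that are tame throughout $[T,t)$, where $T\ge\tau$. Let $d_u$ be the largest gap in $D\cap\pi_u$, or zero if this set is empty. Then, for every arm $e$ with $N_t(e)\ge1$:*

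1. *If $8m\le\lambda_t$, then $\min\{1,m/N_t(e)\}\le\beta_t(e)/2$.*
2. *Each $o\in D$ is selected at most $34S\lambda_t/\Delta(o)^2$ times in $[T,t)$.*
3. *Summing over the episodes $u\in[T,t)$ in which $e$ is played, $\ \dfrac{4\gamma}{N_t(e)}\sum_ud_u\le\beta_t(e)/2$.*

*Proof.* We have $t\ge e^{k/C}$, and at each state some arm is selected at least $(t-\tau)/K$ times. So (E2) gives $N_t(s)\ge\sqrt t$, and hence
$$\beta_t(e)^2\ge\frac{\lambda_t}{2N_t(e)}. \tag{2}$$
Part 1 follows from $\min\{1,x\}\le\sqrt x$.

Just after the last selection of $o$ in $[T,t)$, its count is at most $17\lambda_t/\Delta(o)^2$. Applying (E2) at that time gives part 2.

By part 2, $\sum_{T\le u<t}d_u^2\le34S^2K\lambda_t$. By Cauchy–Schwarz and (2), the left side of part 3 is at most $4\gamma S\sqrt{68K}\,\beta_t(e)\le\beta_t(e)/2$. ∎

Fix an optimal policy $\pi^*$. For suboptimal arms $e=(s,a)$ and $e'=(s',a')$, write $e\to e'$ if $\Delta(e')>\Delta(e)$, $s'\ne s$, and $s'$ is reachable after playing $(s,\pi^*(s))$. The *rank* of $e$ is the number of arms in a longest chain $e\to e'\to\cdots$. Let $h$ be the largest rank.

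**Theorem 1 (Upper bound).** *In a short MDP, for every $C>0$, we have $R_n=O(\log n)$ almost surely, and*
$$\mathbb E R_n=O\!\left(\frac{n}{(\log^{(h-1)}n)^{c}}\right).$$

*Proof.* Take $\tau=0$ and $\eta=\Delta_{\min}/16$, and work on $E(0,k)$ with $k$ large. Let $t_0=k$ and $t_j=\lceil e^{8t_{j-1}/C}\rceil$. We show by induction on $j$ that all arms of rank at most $j$ are tame from time $t_j$ on.

Let $e=(s,a)$ have rank $j$, let $e^*=(s,\pi^*(s))$, and let $t\ge t_j$. Apply Lemma 2 with $T=t_{j-1}$, taking for $D$ the suboptimal arms of rank below $j$. By (1) and the definition of rank, whenever $e^*$ is played at a time $u\ge t_{j-1}$,
$$V^{\pi_u}(s)\ge V^*(s)-2\gamma\Delta(e)-2\gamma d_u .$$
By part 3, the terms $d_u$ lower the average by at most $\beta_t(e^*)/2$. By part 1, so do the plays before $t_{j-1}$. Thus, if $N_t(e^*)\ge k$, (E1) gives
$$I_t(e^*)\ge V^*(s)-2\gamma\Delta(e)-\eta .$$
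The same bound holds if $N_t(e^*)<k$, since the bonus then exceeds $1$ by (2).

If $N_t(e)<k$, then $e$ is tame because $k\le\lambda_t$. Otherwise $Q_t(e)\le Q^*(e)+\eta$. So if $e$ is selected,
$$\beta_t(e)\ge(1-2\gamma)\Delta(e)-2\eta\ge\Delta(e)/4 .$$
This completes the induction.

Part 2 now gives $R_n\le t_h+O(\log n)$ on $E(0,k)$, where the implied constant does not depend on $k$. By Lemma 1, almost surely $E(0,k)$ holds for some large $k$. This proves the first claim.

For the second, $t_h\le\exp^{(h)}(O(k))$, so we can choose $k=\Theta(\log^{(h)}n)$ with $t_h\le\sqrt n$. Then $\mathbb ER_n\le\sqrt n+O(\log n)+O(ne^{-ck})$. ∎

Three bounds on $h$ follow from its definition. In general, $h\le S(K-1)$. If no episode can last more than $H$ steps, then $h\le H$. In a two-state OPFF MDP, $h\le2$, because the optimal arm of one of the states always terminates. Appendix A shows that the rates given by the last two bounds are attained, up to the value of $c$.

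## 5 Regret Lower Bound for Random Length Episodes

Suppose an arm has been played $\nu$ times when a better arm overtakes it. Its average is then frozen, and it is not tried again until $\log t$ is of order $\nu$. Meanwhile the other states may change their actions, so that the abandoned arm becomes worth playing. When it returns, it displaces an arm that has been played $e^{\Omega(\nu)}$ times. We first make this mechanism precise, and then build an MDP in which it repeats $\Omega(SK)$ times.

### 5.1 MC-UCB as Policy Iteration with a Queue

A **queue run** starts from a policy $\sigma_0$ and a queue containing all other arms. In each step, the head $e$ of the queue replaces the arm $f$ that the current policy $\sigma_i$ uses at the same state $s$. This gives $\sigma_{i+1}$. We require $Q^{\sigma_i}(e)>V^{\sigma_i}(s)$, so that no value decreases and the value at $s$ increases strictly.

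The arm $f$ then joins the back of the queue. It may instead be *dropped* if $\Delta(f)>0$ and
$$V^*(s)-V^{\sigma}(s)\le\Delta(f)/2,\qquad Q^*(f)-Q^{\sigma}(f)\le\Delta(f)/2 \tag{3}$$
for $\sigma=\sigma_{i+1}$. In that case (3) also holds for all later policies of the run.

Round $1$ consists of the steps that serve the initial queue. Round $r+1$ consists of the steps that serve the arms queued during round $r$.

**Theorem 2 (One exponentiation per round).** *Consider a short MDP whose terminal rewards are Bernoulli with means in $[2/5,3/5]$. Suppose it has a queue run with $g\ge2$ nonempty rounds. For every $C>0$ there is a $c>0$ such that, for all large $k$,*
$$\mathbb P\Big(\pi_t\text{ is suboptimal whenever }k/c\le t\le\exp^{(g)}(ck)\Big)\ \ge\ e^{-k/c}. \tag{4}$$
*Consequently $\mathbb ER_n\ge n/(\log^{(g-1)}n)^{O(1)}$ for all large $n$.*

*Proof.* Write $v_i=V^{\sigma_i}$. Choose $0<\eta\le\min\{1/75,\Delta_{\min}/16\}$ so that every step raises the value of its state by at least $6\eta$. Put $\rho=100/\eta^2$. We construct times $\tau=t_0<t_1<\cdots$ such that, at time $t_i$:

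- **(a)** each arm of $\sigma_i$, at a state $s$, has $\bar Q\ge v_i(s)-\eta$;
- **(b)** each queued arm, at a state $s$, has $\bar Q\le v_i(s)-5\eta$;
- **(c)** the head of the queue has count at least $4\lambda_{t_i}/\eta^2$, and each later count in the queue is at least $\rho$ times the one before;
- **(d)** each dropped arm has count at least $\tau/\eta$.

**The unlucky start.** We prescribe the first $\tau=O(k)$ episodes, treating the states one at a time. While state $s$ is treated, each episode starts at $s$ and ends after one step, with a prescribed reward. Each such episode has conditional probability at least $1/(3S)$, so the whole prescription has probability $e^{-O(k)}$.

Give the arm $e_0$ of $\sigma_0$ at $s$ the quota $k$. Give the $j$-th arm of the queue the quota $\lceil3\rho\rceil^jk$. An arm with quota $m$ receives reward $1$ on its first $m$ plays and $0$ afterwards. Continue until $e_0$ is selected with count $4k$.

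Up to that time $I(e_0)\ge1/4$. So an arm with quota $m$ is selected only if its count is at most $\max\{8m,64C\log N(s)\}$. Summing over the arms gives $N(s)=O(k)$. Hence the phase ends, and for large $k$ each count is at most $9m$. At the end $I(e_0)=1/4+o(1)$. Every other arm at $s$ therefore has average at most $1/3$, and thus count at least $3m$.

Now prescribe $4k$ rewards equal to $1$. Each raises $Q(e_0)$ by at least $3/(64k)$ and changes every bonus at $s$ by $o(1/k)$. So $e_0$ stays selected and finishes with average $5/8$.

Once all states are treated, every count is at least $k$. Since $2/5\le v_0\le3/5$ and $\lambda_\tau=O(\log k)$, properties (a)–(d) hold at $t_0=\tau$. From here on we work on $E(\tau,k)$, whose conditional probability tends to $1$.

**One step of the run.** Assume (a)–(d) at $t_i$. Let the head $e$ have count $\nu$, let it replace $f$ at state $s$, and let $D$ be the set of arms already dropped. Define
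$$t'=\lfloor \exp(\eta^2\nu/C)\rfloor,\qquad t''=\lceil \exp(8\nu/C)\rceil,\qquad t_{i+1}=(t'')^2 .$$
Then $\lambda_{t_{i+1}}\le17\nu$, and (c) gives $t'\ge t_i^4$.

*Claim 1. Throughout $[t_i,t_{i+1}]$, the arms of $D$ are tame and no queued arm other than $e$ is selected. The arm $e$ is not selected during $[t_i,t']$.*

We use induction on $t$. Suppose the claim holds on $[t_i,t)$. By (3), an arm $o\in D$ at a state $z$ satisfies $v_i(z)-Q^{\sigma_i}(o)\le2\Delta(o)$. The corresponding difference for $e$ is negative. So by (1), whenever $(z,\sigma_i(z))$ is played at a time $u\in[t_i,t)$, we have $V^{\pi_u}(z)\ge v_i(z)-4\gamma d_u$.

Property (a), (E1) and Lemma 2(3) now give
$$I_t(z,\sigma_i(z))\ge v_i(z)-2\eta\qquad\text{for every state }z. \tag{5}$$
Lemma 2 is needed only when $D\ne\emptyset$, in which case $i\ge1$ and $\lambda_t\ge k$.

For $o\in D$, property (d) and (E1) give $Q_t(o)\le Q^*(o)+2\eta$. If $o$ is selected, then (3) and (5) force $\beta_t(o)\ge\Delta(o)/2-4\eta\ge\Delta(o)/4$. So $o$ is tame.

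A queued arm other than $e$ has bonus at most $\sqrt{17/\rho}\le\eta$. The bonus of $e$ is also at most $\eta$ if $t\le t'$. By (b), such an arm at $z$ has index at most $v_i(z)-3\eta$, so (5) excludes it. This proves Claim 1.

By Lemma 2(2), only $O(\nu)=O(\log t')$ episodes in $[t_i,t_{i+1})$ select a dropped arm. Hence $f$ is selected at least $t'/2$ times in $[t_i,t')$, and (E2) gives
$$N_{t'}(f)\ge t'/(4S)\ge\rho\,t_i . \tag{6}$$
Up to time $t_{i+1}$, all but $t_i+O(\nu)=o(t')$ plays of $f$ occur under the policy $\sigma_i$. Therefore
$$\bar Q_t(f)\le v_i(s)+\eta\quad\text{and}\quad I_t(f)\le v_i(s)+3\eta\qquad(t'\le t\le t_{i+1}). \tag{7}$$

*Claim 2. The arm $f$ is not selected during $[t'',t_{i+1}]$.*

Let $t$ lie in this interval. Whenever $e$ is played at a time $u\in[t_i,t)$, we have $\pi_u\subseteq\sigma_{i+1}\cup D$. So (1) and (3) give $V^{\pi_u}(s)\ge v_{i+1}(s)-4\gamma d_u$. By Lemma 2(3), half of the bonus of $e$ covers the terms $d_u$. Since $\lambda_t\ge8\nu$, Lemma 2(1) shows that the other half covers its first $\nu$ plays. Thus $I_t(e)\ge v_{i+1}(s)-\eta$, which exceeds $I_t(f)$ by (7). This proves Claim 2.

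It follows that all but $t''+O(\nu)=o(t_{i+1})$ episodes before $t_{i+1}$ use $\sigma_{i+1}$. By (E2), each arm of $\sigma_{i+1}$ then has count $\Omega(t_{i+1})$, so (a) holds at $t_{i+1}$. Property (b) holds for $f$ by (7), and for the other queued arms because $v_{i+1}\ge v_i$. Those arms have counts at most $t_i$. So (c) and (d) follow from (6) and $4\lambda_{t_{i+1}}\le\eta^2\rho\nu$.

**Counting rounds.** Put $a=\eta^2/(2C)$. By (6), an arm entering with count $\nu$ displaces an arm with count at least $\exp(a\nu)$, and also $t'\ge\exp(a\nu)$. The arms entering in round $1$ have counts at least $k$. Hence a step in round $g$ has $t'\ge\exp^{(g)}(ak/2)$.

Between $\tau$ and this $t'$, every selected policy either contains a dropped arm or is a policy of the run that is later strictly improved. In both cases it is suboptimal. This proves (4). Taking $k=\lceil c^{-1}\log^{(g)}n\rceil$ gives the regret bound. ∎

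### 5.2 An MDP with Many Rounds

**Theorem 3 (Lower bound).** *Let $B\ge1$ and $K\ge2$, with $g=B(K-1)\ge2$. There are short MDPs with $4B-2$ states, $K$ actions and arbitrarily small $\gamma$ such that, for every $C>0$, some $c>0$ and all large $n$,*
$$\mathbb ER_n\ \ge\ \frac{n}{(\log^{(g-1)}n)^{c}} .$$

The idea is easiest to see for $B=1$. There are two states, and each has actions $1,\dots,K$. A higher action is much cheaper, but it hands over to the other state more often. In round $r$, each state in turn gives up action $r$ for action $K$. It then descends through $K-1,\dots,r+1$ in order to avoid the other state, which is now the costly one. The descent sends every action above $r+1$ back to the queue.

For larger $B$ we use $B$ such pairs, one after another. The arms of the waiting pairs must keep circulating through the queue, and twin states provide the signal that makes them do so.

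*Proof.* We describe rewards through costs $\kappa(e)\ge0$. The terminal reward of $e$ is Bernoulli with mean $\frac12-\kappa(e)/P(\text{end}\mid e)$. Then $L=\frac12-V^\sigma$ is the expected total cost under $\sigma$. A switch is improving exactly when it lowers the *lookahead cost*
$$\tfrac12-Q^\sigma(e)=\kappa(e)+\sum_{z}P(z\mid e)L(z).$$

**The MDP.** Let $\delta>0$ be small, and put $\varepsilon=\delta^{B+1}$ and $\theta=\varepsilon^2$. In this proof, $O(\cdot)$ refers to $\delta\to0$ with $B$ and $K$ fixed.

Block $b\in\{1,\dots,B\}$ has states $x_b,y_b$ and, if $b<B$, twins $x_b',y_b'$. Actions are integers modulo $K$. The *position* of action $i$ for block $b$ is the number $p_b(i)\in\{1,\dots,K\}$ congruent to $i-(b-1)(K-1)$.

At $x_b$ and at $x_b'$, an action $i$ with $p_b(i)=j$ behaves as follows.

- Its cost is $0$ if $j=K$. Otherwise it is $\theta^{2r-1}$, where $r=(b-1)(K-1)+j$.
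- It moves to $y_b$ with probability $j\delta^b$.
- For each $l<b$, it moves to $x_l$ with probability $3\varepsilon\,p_l(i)$ and to $x'_l$ with probability $\varepsilon(K-p_l(i))$.
- With the remaining probability it terminates.

At $y_b$ and $y'_b$, exchange the letters $x$ and $y$ and replace $\theta^{2r-1}$ by $\theta^{2r}$.

For small $\delta$, the MDP is short, $\gamma=O(\delta)$, and the reward means lie in $[2/5,1/2]$. Every state has an action of cost zero, so $V^*=\frac12$ and $\Delta=\kappa$. By Theorem 2, it suffices to give a queue run with $g$ rounds.

**The run.** Write $r=(b-1)(K-1)+j$ with $1\le j\le K-1$. At the start of round $r$, the blocks below $b$ use their zero-cost actions, and their other arms have been dropped. These blocks have $L=0$. All other states use action $r$. In block $b$, the arms with positions below $j$ have been dropped.

The first half of the round consists of *sweeps* for the actions $i=r-1,r-2,\dots,r-K+1$. Their positions for block $b$ are
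$$j-1,\dots,1,\ K,\ K-1,\dots,j+1 .$$
In sweep $i$, the states
$$x_b,\ x_{b+1},\dots,x_B,\ x'_{B-1},\dots,x'_b$$
switch to action $i$ in this order. The states $x_b$ and $x_b'$ skip the sweeps whose arms they have dropped. Their arms for action $r$ are dropped on leaving, and every other leaving arm is queued. The second half of the round does the same for the $y$ states. The round ends with all these states using action $r+1$.

Take the initial queue to be the entering order of round $1$. Every arm queued in sweep $i$ has action $i+1$. So each half-round queues the surviving arms for actions $r,r-1,\dots,r-K+2$, in the displayed order of states. This is exactly their entering order in round $r+1$. It remains to check that the switches are improving and that the drops satisfy (3).

**Verification.** We treat the first half of round $r$. The argument for the second half is the same with $x$ and $y$ exchanged. Positions refer to block $b$. If $b=B$, the statements about twins and higher blocks are omitted.

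Let $\alpha$ be the cost of action $r$ at $x_b$. Apart from this arm and its twin, every surviving arm costs at most $\theta\alpha$. If $j<K-1$, the arms used by $y_b$ and $y_b'$ cost exactly $\theta\alpha$, and the remaining ones cost at most $\theta^2\alpha$.

Let $m$ be the largest cost in the policy just before a switch. Then $m=\alpha$ up to and including the sweep to position $K$, and $m=\theta\alpha$ in any later sweep. We have $L\le2m$ everywhere. Arms in blocks above $b$ cost at most $\theta m$ and leave those blocks for a non-terminal state with probability $O(\varepsilon)$. So $L=O(\varepsilon m)$ in those blocks.

At an $x$ state of a higher block, the action with position $q$ therefore has lookahead cost
$$\varepsilon\,q\,W+\varepsilon KL(x_b')+O(\delta^{b+1}\varepsilon m),\qquad W=3L(x_b)-L(x_b'). \tag{8}$$
For small $\delta$, lower positions are strictly better if $W\ge\delta^bm$, and higher positions are strictly better if $W\le-\delta^bm$. There are three kinds of sweep.

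*Positions below $j$.* Only the higher blocks move, and they lower their position by one. Here $L(x_b)=L(x_b')\ge m$, so $W\ge2m$ and the switches are improving.

*Position $K$.* At $x_b$ and $x_b'$, the lookahead cost falls from at least $\alpha$ to at most $2K\delta^b\alpha$. Once $x_b$ has switched, $L(x_b)$ and $L(y_b)$ are at most $2\theta\alpha$. The same holds for $L(x_b')$ once $x_b'$ has switched. Both drops therefore satisfy (3). The higher blocks move after $x_b$ and before $x_b'$, when $W\le6\theta\alpha-\alpha\le-m/2$. So their switch from position $1$ to position $K$ is improving.

*Positions $q$ with $j<q<K$.* Now $L(y_b)\ge m$. At $x_b$ and $x_b'$, position $q$ has lookahead cost $q\delta^bL(y_b)+O(\theta m)$, so it improves on position $q+1$. When the higher blocks move, $x_b$ is at position $q$ and $x_b'$ is at position $q+1$. Since $q\ge2$,
$$W=(2q-1)\delta^bL(y_b)+O(\theta m)\ge\delta^bm .$$
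By (8), their switches are improving too. ∎

All the inequalities required of the run hold strictly. Theorem 3 therefore persists under small perturbations of the transition probabilities and reward means.

For a fixed MDP, the large expected regret comes from rare events, as it must by Theorem 1. With many states, a long delay becomes typical, even if each connected component has only two states.

**Corollary 1.** *Fix $K\ge3$ and $C>0$. Take $M$ disjoint copies of the two-state MDP of Theorem 3, and break ties in a fixed order. With probability tending to $1$ as $M\to\infty$, the policy $\pi_t$ is suboptimal whenever $M^2\le t\le\exp^{(K-2)}(M^c)$.*

*Proof.* Observed at their own episodes, the copies are independent runs of Algorithm 1. Choose $k=\Theta(\log M)$ so that the right side of (4) is at least $M^{-1/2}$. Then the event in (4) occurs for some copy with probability at least $1-e^{-\sqrt M}$. By Chernoff's bound, with probability tending to $1$, every copy has had at least $M/2$ episodes by time $M^2$. By time $t$, each copy has had at most $t$ episodes. The claim follows from (4) with $g=K-1$. ∎

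## 6 Conclusion

For MC-UCB with uniform initialization and short episodes, the quantity that plays the role of the horizon is, in the worst case, proportional to the number of state-action pairs. The delay arises because the algorithm relies on averages collected under policies it has since abandoned. No choice of the constant $C$ prevents this. Appendix B shows that tuning the bonus to a known number of episodes does.

Several questions remain. Our upper bound requires short episodes, and the numbers of logarithms in Theorems 1 and 3 differ by a factor of up to four. We do not know whether the OPFF property bounds that number independently of $K$ when there are more than two states. Finally, some versions of policy iteration take exponentially many steps when episodes are long. It would be interesting to know whether MC-UCB can then need a tower of exponential height.

## References

- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
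- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.
- W. H. Cunningham. Theoretical properties of the network simplex method. *Mathematics of Operations Research*, 1979.
- Z. Dong, C. Wang and K. Ross. On the convergence of Monte Carlo UCB for random length episodic MDPs. arXiv:2209.02864, 2022.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
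- O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.
- L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- A. Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. *ALT*, 2011.
- D. Shah, Q. Xie and Z. Xu. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research*, 2022.
- A. Thomas. Exponential lower bounds for history-based simplex pivot rules on abstract cubes. arXiv:1706.09380, 2017.
- C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *ICLR*, 2022.
- Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

## Appendix A: Finite-Horizon MDPs

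**Proposition 1.** *For every $H\ge2$ there is a short acyclic MDP with $H$ states and two actions such that, for every $C>0$ and all large $n$, $\mathbb ER_n\ge n/(\log^{(H-1)}n)^{O(1)}$.*

*Proof.* Use costs as in Section 5.2. Take $\gamma$ small, $p=\gamma/H$ and $\theta=p/2$. State $j\in\{1,\dots,H\}$ has two arms. One costs $\theta^j$ and moves to each lower state of the same parity with probability $p$. The other costs nothing and moves to each lower state of the opposite parity with probability $p$.

At the start of round $r$, the states below $r$ use their zero-cost arms. Each state $j\ge r$ uses the arm directed at the parity of $r$. The states $H,H-1,\dots,r$ then switch in this order, and the leaving arm at $r$ is dropped. This order respects the queue.

Until state $r$ switches, $L(r)=\theta^r$, and $L(j)\le3p\theta^r$ for $j>r$. A switch at $j>r$ thus lowers the lookahead cost from at least $p\theta^r$ to at most $(\frac12+3\gamma)p\theta^r$. The switch at $r$ lowers it to zero, and both left sides of (3) then vanish. The run has $H$ rounds, so Theorem 2 applies. ∎

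## Appendix B: A Known Number of Episodes

**Proposition 2.** *In a short MDP, run Algorithm 1 for $n$ episodes with the bonus $\sqrt{\lambda/N_t(e)}$, where $\lambda=16\log n$. Then $\mathbb ER_n=O(\log n)$.*

*Proof.* Take $\tau=0$, and define tameness with $\lambda$ in place of $\lambda_t$. By the Azuma–Hoeffding and Chernoff bounds, the following both hold with probability $1-O(1/n)$.

- For every $t\le n$ and every arm played before $t$, $|Q_t-\bar Q_t|\le\beta_t/4$.
- If a suboptimal arm is selected $\lfloor34S\lambda/\Delta^2\rfloor$ times, then these selections include more than $16\lambda/\Delta^2$ plays.

On this event, suppose that all suboptimal arms are tame before time $t$. The second statement gives Lemma 2(2) with $\lambda$ in place of $\lambda_t$, and Lemma 2(3) follows as before. By (1) and the first statement, each arm $(s,\pi^*(s))$ has index at least $V^*(s)$.

A selected suboptimal arm therefore satisfies $\frac54\beta_t\ge\Delta$, so it is tame at time $t$. By induction, all suboptimal arms stay tame, and each is selected $O(\log n)$ times. The complementary event contributes $O(1)$ to $\mathbb ER_n$. ∎
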